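# EXACT CONVERGENCE CONDITIONS AND SHARP RATES FOR THE REGULARIZED GRADIENT-PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=P_C((1-t_n)(x_n-\lambda_n\nabla\varphi(x_n)))$ for solvable convex minimization problems in Hilbert space with $I-(2/L)\nabla\varphi$ nonexpansive. For $t_n\in[0,1)$ and $\lambda_n\in[0,2/L]$, it converges to the minimum-norm solution of every such problem if and only if it does so for two one-dimensional examples. This fails if one assumes only $\limsup\lambda_n\le 2/L$. For a fixed step $0<\lambda<2/L$ and power sequences $t_n$, we find the worst-case order of convergence when the regularized solutions have error $O(t^\alpha)$. If $t_n=\mu/(n+n_0)$, where $\mu$ must be large enough, the exponent is $\max\{5\alpha/6,\alpha-1/2\}$. It is attained by a linear objective on a closed convex subset of $\mathbb R^4$.

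*Key words and phrases*: Regularization, Gradient projection, Minimum-norm solution, Rate of convergence, Lower bound.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and consider the problem

$$\min_{x\in C}\varphi(x),\tag{1.1}$$

where $\varphi$ is convex and differentiable on $C$. Fix $L>0$. We call (1.1) *admissible* if its solution set $S$ is nonempty and $I-(2/L)\nabla\varphi$ is nonexpansive on $C$. The latter holds, for instance, if $\varphi$ is convex with $L$-Lipschitz gradient on $H$ [1]. Let $x^*$ be the element of $S$ of minimum norm.

The regularized solutions $z_t$ and their discretization are defined by

$$z_t=P_C\big((1-t)(z_t-\lambda\nabla\varphi(z_t))\big),\tag{1.2}$$

$$x_{n+1}=P_C\big((1-t_n)(x_n-\lambda_n\nabla\varphi(x_n))\big),\qquad x_0\in C.\tag{1.3}$$

Chen, Su and Xu [6, Theorem 5.1] proved that $z_t\to x^*$ and $x_n\to x^*$ when $\lambda_n=\lambda\in(0,2/L)$, $t_n\to0$, $\sum t_n=\infty$, and either $\sum|t_{n+1}-t_n|<\infty$ or $t_n/t_{n+1}\to1$. We ask how far this theorem can be improved, in its parameters and in its rate.

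Halpern [12] showed that $t_n\to0$ and $\sum t_n=\infty$ are necessary for schemes of this type. These conditions suffice for averaged mappings [7, 15], and their analogues suffice for gradient flows [9]; see [16] for gradient projection. Averagedness is lost at $\lambda=2/L$. We give a necessary and sufficient condition for arbitrary $t_n\in[0,1)$ and $\lambda_n\in[0,2/L]$, and we know of no earlier one that includes this endpoint.

For rates we fix $\lambda\in(0,2/L)$ and assume

$$\|z_t-x^*\|=O(t^\alpha),\qquad \alpha>0,\tag{1.4}$$

$$t_n=\mu(n+n_0)^{-\beta},\qquad 0<\beta\le1,\quad \mu,n_0>0,\quad t_0<1.\tag{1.5}$$

Estimates of the form (1.4) follow from source conditions [14]. They are the hypothesis used by Kassing, Weissmann and Döring [13], who bound $\|x_n-z_{t_n}\|$ and $\|z_{t_n}-x^*\|$ separately. In the present setting the classical argument of this kind (cf. [2]) gives the exponent $\min\{\alpha\beta,1-\beta\}=\alpha\beta-\omega$, where $\omega=(\alpha\beta+\beta-1)_+$. Rates under a different hypothesis, a Hölder error bound, appear in [3]. We show that the exact worst-case exponent is

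$$r=\alpha\beta-\min\{\omega/6,\ \beta/2\},\tag{1.6}$$

provided $\mu>r$ when $\beta=1$. Thus discretization does lose accuracy when $\omega>0$, but the loss in the exponent is at most one sixth of the classical loss.

Section 2 collects some estimates, and Section 3 proves the convergence criterion. The rate (1.6) is proved in Section 4 and shown to be sharp in Section 5.

## 2. Preliminaries

Throughout, (1.1) is admissible. In the proofs we rescale so that $L=1$. Then $T=I-2\nabla\varphi$ is nonexpansive, that is,

$$\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle\ge\|\nabla\varphi(x)-\nabla\varphi(y)\|^2,\qquad x,y\in C.\tag{2.1}$$

Put $U=P_CT$, so that $Fix(U)=S$. The next two lemmas are standard.

**Lemma 2.1.** *Let $0\le t<1$, $0\le\lambda\le2$, $V=P_C\circ(1-t)(I-\lambda\nabla\varphi)$ and $\Psi=\lambda\varphi+\frac{t}{2(1-t)}\|\cdot\|^2$. Let $x,z\in C$ and $d=Vx-x$. Then*

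$$2(1-t)(\Psi(Vx)-\Psi(z))\le(1-t)\|x-z\|^2-\|Vx-z\|^2+(\lambda-1)_+\|d\|^2.\tag{2.2}$$

*If $Vz=z$, then*

$$\|Vx-z\|^2\le(1-t)^2\|x-z\|^2-(1-\lambda/2)\|d+t(x-z)\|^2.\tag{2.3}$$

*Proof.* The function $F=(1-t)\Psi$ is $t$-strongly convex, its gradient is $\max\{1,\lambda\}$-Lipschitz, and $V=P_C(I-\nabla F)$. Hence

$$F(Vx)-F(z)\le\langle\nabla F(x),Vx-z\rangle+\tfrac12\max\{1,\lambda\}\|d\|^2-\tfrac t2\|x-z\|^2.$$

The inner product is at most $\langle d,z-Vx\rangle=\frac12(\|x-z\|^2-\|Vx-z\|^2-\|d\|^2)$. This proves (2.2).

For (2.3), put $a=(1-t)(x-z)$, $b=(1-t)(\nabla\varphi(x)-\nabla\varphi(z))$ and $w=Vx-z$. Firm nonexpansiveness of $P_C$ and (2.1) give

$$\|w\|^2-\|a\|^2+\|w-a\|^2\le-2\lambda\langle b,w\rangle\le2\lambda(\|b\|\|w-a\|-\|b\|^2)\le\tfrac\lambda2\|w-a\|^2.\qquad∎$$

**Lemma 2.2.** *Put $\Gamma(y)=\langle x^*,x^*-y\rangle$. Given $R,\eta>0$, there is $\eta'>0$ such that $\Gamma(y)\le\eta$ whenever $y\in C$, $\|y-x^*\|\le R$, and either $\|Uy-y\|\le\eta'$ or $\varphi(y)-\varphi(x^*)\le\eta'$.*

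*Proof.* Otherwise a sequence of counterexamples with $\eta'\to0$ has a weak cluster point $y$ with $\Gamma(y)\ge\eta$. By demiclosedness of $I-U$ or weak lower semicontinuity of $\varphi$, we have $y\in S$. But $\Gamma\le0$ on $S$. ∎

**Notation.** We write $e_n=\|x_n-x^*\|$ and $d_n=x_{n+1}-x_n$. The letter $K$ denotes constants, $a\lesssim b$ means $a\le Kb$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

Under (1.5) we allow real indices $\nu$ and put $\varepsilon_\nu=t_\nu/(1-t_\nu)$, a convex decreasing function of $\nu$. To a large integer $N$ we attach

$$\tau=t_N,\qquad M=\lceil1/\tau\rceil,\qquad \delta=N^{-\alpha\beta},\qquad\kappa=N^{\beta-1}.$$

On the *block* $[N,N+M]$ we have $\nu\asymp N$, $t_\nu\asymp\varepsilon_\nu\asymp\tau$ and $-d\varepsilon_\nu/d\nu\asymp\kappa\tau^2$. The $j$th derivative of $\varepsilon_\nu$ is $O(\tau^{j+1})$ there.

**Lemma 2.3.** (cf. [8]). *Assume (1.5). Let $c,q>0$, with $c\mu>q$ if $\beta=1$, and let $W_n\ge0$. Suppose that, for every large $N$,*

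$$W_{n+1}\le(1-ct_n)W_n+u_n\qquad(N\le n<N+M),$$

*where $u_n\ge0$ and $\sum_{n=N}^{N+M-1}u_n\lesssim N^{-q}$. Then $W_n=O(n^{-q})$.*

*Proof.* There is $c'>0$ with $(1+1/n)^q(1-ct_n)\le1-c't_n$ for large $n$. So across a block $n^qW_n$ is multiplied by at most a fixed number less than one, and it gains at most a constant anywhere in the block. Applying this to consecutive blocks shows that it is bounded. ∎

## 3. A Convergence Criterion

We first show that the orbits of $U$ are nearly of period two over long stretches, with a bound independent of the dimension. That symmetry forces period two is familiar from threshold dynamics [11]. We also use a principle from nonlinear ergodic theory (cf. [5]): a nonexpansive mapping is nearly affine where it is nearly isometric.

**Lemma 3.1.** *Let $y_0\in C$, $\|y_0-x^*\|\le R$ and $y_k=U^ky_0$. With an absolute constant $K$,*

$$\|y_{n+2l}-y_n\|\le KR\sqrt{l/n},\qquad n,l\ge1.$$

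*Proof.* Translate so that $x^*=0$. Put $A=T-T0$, $Q=A-U$ and $q_k=Qy_{k-1}$. Thus $A0=Q0=0$ and $Ay_{k-1}=y_k+q_k$. The quantity $D(x,y)=\|x-y\|^2-\|Ux-Uy\|^2$ is a sum of three nonnegative terms:

$$D(x,y)=\big(\|x-y\|^2-\|Ax-Ay\|^2\big)+\|Qx-Qy\|^2+2\langle Qx-Qy,Ux-Uy\rangle.\tag{3.1}$$

For $a,b\ge1$ let $p_0,\dots,p_4$ be the points $0,y_a,y_b,y_{a-1},y_{b-1}$, and let $\Delta=\Delta_{a,b}=\sum_{i<j}D(p_i,p_j)$. Each of these ten terms telescopes along the orbit, so

$$\sum_{k\ge0}\Delta_{a+k,b+k}\le40R^2.\tag{3.2}$$

(1°) The vector $q_i+T0$ is normal to $C$ at $y_i$, and $T0$ is normal at $0$. Adding

$$\langle q_i+T0,y_j-y_i\rangle\le0,\qquad\langle q_j+T0,-y_j\rangle\le0,\qquad\langle T0,y_i\rangle\le0$$

gives the right-hand inequality in

$$-\langle q_i-q_j,y_i-y_j\rangle\le\langle q_i,y_j\rangle\le\langle q_i,y_i\rangle+\langle q_j,y_j\rangle.$$

The left-hand one is the same inequality with $i,j$ interchanged. By (3.1), $|\langle q_{a+1},y_b\rangle|\le\Delta$ and $|\langle q_{b+1},y_a\rangle|\le\Delta$.

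(2°) Let $y=\sum\pi_ip_i$, where $\sum\pi_i=1$ and $\pi_i\ge1/6$. Put $\bar A=\sum\pi_iAp_i$ and $w=Ay-\bar A$. The identity

$$\|y-p_j\|^2=\sum_i\pi_i\|p_i-p_j\|^2-\tfrac12\sum_{i,k}\pi_i\pi_k\|p_i-p_k\|^2$$

and its analogue for the points $Ap_i$ yield

$$\|Ay-Ap_j\|^2\le\|y-p_j\|^2\le\|\bar A-Ap_j\|^2+\Delta.$$

So the numbers $b_j=2\langle w,\bar A-Ap_j\rangle$ satisfy $\|w\|^2+b_j\le\Delta$ and $\sum\pi_jb_j=0$. Hence $\|w\|^2\le\Delta$ and $-5\Delta\le b_j\le\Delta$. As $Ap_0=0$, we get $|\langle w,Ap_j\rangle|\le3\Delta$. Since $y_a=Ap_3-q_a$ and $\|q_a\|^2\le\Delta$, it follows that $|\langle w,y_a\rangle|\le4\Delta$. Likewise $|\langle w,y_b\rangle|\le4\Delta$.

Now let $y$ run around the triangle with vertices $\frac16(p_j+\sum_ip_i)$, $j=0,1,2$, with the weights varying affinely on each side. Because $A$ is a gradient, $\oint\langle Ay,dy\rangle=0$. On the other hand,

$$\oint\langle\bar A,dy\rangle=\tfrac1{72}\big(\langle Ay_a,y_b\rangle-\langle Ay_b,y_a\rangle\big),\qquad\Big|\oint\langle w,dy\rangle\Big|\lesssim\Delta.$$

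Together with (1°), this gives

$$|\langle y_{a+1},y_b\rangle-\langle y_a,y_{b+1}\rangle|\lesssim\Delta_{a,b}.\tag{3.3}$$

(3°) Apply (3.3) $l$ times to pass from $\langle y_k,y_{k+2l}\rangle$ to $\|y_{k+l}\|^2$. Since $\|y_k\|$ is nonincreasing,

$$\|y_{k+2l}-y_k\|^2\le\|y_k\|^2-\|y_{k+l}\|^2+K\sum_{i=0}^{l-1}\Delta_{k+i,\,k+2l-i-1}.$$

By (3.2), $\sum_{k\ge1}\|y_{k+2l}-y_k\|^2\lesssim lR^2$. The terms are nonincreasing in $k$, and the lemma follows. ∎

**Lemma 3.2.** *Given $R,\eta>0$, there is $\theta>0$ with the following property. Let $w_j\ge0$ be finitely supported, with $\sum w_j\le1$ and $|\sum_{j\le k}(-1)^jw_j|\le\theta$ for all $k$. Then $\sum w_j\Gamma(U^jy_0)\le\eta$ for all $y_0\in C$ with $\|y_0-x^*\|\le R$.*

*Proof.* (1°) Put $y_j=U^jy_0$ and $\bar y_j=(y_j+y_{j+1})/2$. Both $y_{j+1}$ and $y_{j+2}$ lie within $\|y_j-y_{j+1}\|/2$ of $U\bar y_j$. By Lemma 3.1 and the parallelogram law, $\|U\bar y_j-\bar y_j\|\to0$ uniformly in $y_0$. Lemma 2.2 gives $j_0$ such that $\Gamma(\bar y_j)\le\eta/3$ for $j\ge j_0$. As $w_j\le2\theta$, we have $\sum w_j\Gamma(\bar y_j)\le\eta/2$ for small $\theta$.

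(2°) It remains to show that $\sum w_j(y_j-y_{j+1})$ is small. This vector is the difference of two sums $\sum a_k\xi_k$, one with $\xi_k=y_{2k}-x^*$ and one with $\xi_k=y_{2k+1}-x^*$. In each, the $a_k$ arise by grouping consecutive terms of $(-1)^jw_j$. So $\sum|a_k|\le1$, and the partial sums of $\{a_k\}$ are bounded by $\theta$. We have

$$\Big\|\sum a_k\xi_k\Big\|^2=\Big(\sum a_k\Big)\sum a_k\|\xi_k\|^2-\sum_ja_j\sum_{k<j}a_k\|\xi_k-\xi_j\|^2.\tag{3.4}$$

For $k\le k'<j$, comparison with $\xi_{j+k'-k}$ and Lemma 3.1 give

$$\|\xi_{k'}-\xi_j\|\le\|\xi_k-\xi_j\|+KR\sqrt{(k'-k)/j}.$$

Split $[0,j)$ into $m$ intervals of length $j/m$. On each, $k\mapsto\|\xi_k-\xi_j\|^2$ is within $KR^2m^{-1/2}$ of its running minimum, a monotone function with values in $[0,4R^2]$. By Abel summation, the inner sum in (3.4) is $O(R^2(m^{-1/2}+m\theta))$. Taking $m=\lceil\theta^{-2/3}\rceil$ bounds (3.4) by $KR^2\theta^{1/3}$. ∎

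**Theorem 3.3.** *Let $t_n\in[0,1)$ and $\lambda_n\in[0,2/L]$. The following are equivalent.*

(i) *For every admissible problem and every $x_0\in C$, the sequence (1.3) converges in norm to $x^*$.*

(ii) *It does so for $C=H=\mathbb R$, $x_0=1$, and the two functions $\varphi=0$ and $\varphi(x)=\frac L2(x-1)^2$.*

(iii) *$\sum t_n=\infty$ and $\sigma_n\to0$, where*

$$\sigma_0=0,\qquad\sigma_{n+1}=t_n+(1-t_n)(1-L\lambda_n)\sigma_n.\tag{3.5}$$

*Proof.* In the two examples, $x_n=\prod_{i<n}(1-t_i)$ and $x_n=1-\sigma_n$, respectively. So (i)⇒(ii)⇒(iii). Assume (iii), and note that (3.5) forces $t_n\to0$.

(1°) As in [6, (4.4)], the characterization of $P_C$ and the optimality of $x^*$ give

$$e_{n+1}^2\le(1-t_n)e_ne_{n+1}+t_n\Gamma(x_{n+1}).$$

Therefore

$$e_{n+1}\le(1-t_n)e_n+t_n\|x^*\|,\qquad e_{n+1}^2\le(1-t_n)e_n^2+2t_n\Gamma(x_{n+1}).\tag{3.6}$$

In particular, $e_n\le R$ for some $R$. Fix $\eta\in(0,1/2)$. For large $N$ choose $N'$ with $\eta\le\sum_{N\le n<N'}t_n\le2\eta$. We claim that, for all large $N$,

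$$\sum_{N\le n<N'}t_n\Gamma(x_{n+1})\le K\eta^2,\tag{3.7}$$

with $K$ independent of $\eta$. Put $c_i=\min\{\lambda_i,2-\lambda_i\}$ and $s_n=\sum_{i=N}^nc_i$.

(2°) We first treat the indices where $s_n$ is large. Let $y_N=x_N$ and $y_{i+1}=P_C(y_i-\lambda_i\nabla\varphi(y_i))$. Then $\|x_n-y_n\|\le K\eta$ for $N\le n\le N'$. By (2.2) and (2.3) with $t=0$, the values $\varphi(y_i)$ are nonincreasing and

$$2c_i(\varphi(y_{i+1})-\varphi(x^*))\le\|y_i-x^*\|^2-\|y_{i+1}-x^*\|^2.$$

Thus $2s_n(\varphi(y_{n+1})-\varphi(x^*))\le R^2$. By Lemma 2.2 there is $B$, independent of $N$, such that $\Gamma(x_{n+1})\le K\eta$ whenever $s_n>B$ and $N\le n<N'$.

(3°) Divide the indices with $s_n\le B$ into at most $B/\eta+1$ intervals, according to the value of $\lfloor s_n/\eta\rfloor$. Let $[a,b]$ be one of them, and put $j(n)=\#\{i:a<i\le n,\ \lambda_i>1\}$.

The point $x_{i+1}$ is within $K(t_i+c_i)$ of $Ux_i$ if $\lambda_i>1$, and of $x_i$ otherwise. Since $\sum_{a<i\le b}(t_i+c_i)\le3\eta$,

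$$\|x_{n+1}-U^{j(n)}x_{a+1}\|\le K\eta,\qquad a\le n\le b.$$

For $a<n\le b$, (3.5) reads

$$(-1)^{j(n)}t_n=(-1)^{j(n)}\sigma_{n+1}-(-1)^{j(n-1)}(1-t_n)(1-c_n)\sigma_n.$$

Hence the partial sums of $(-1)^{j(n)}t_n$ on $[a,b]$ are $O(\sup_{n\ge N}|\sigma_n|)$. Lemma 3.2, with $w_j=\sum_{j(n)=j}t_n$, now gives

$$\sum_{n=a}^bt_n\Gamma(x_{n+1})\le K\eta\sum_{n=a}^bt_n+o(1)\qquad(N\to\infty).$$

The number of intervals is bounded independently of $N$, so (3.7) follows.

(4°) Iterate the second inequality of (3.6). The products of the factors $1-t_i$ that occur lie in $[1-2\eta,1]$, so (3.7) gives $e_{N'}^2\le\exp(-\eta)e_N^2+K\eta^2$. Also $e_n\le e_N+2\eta\|x^*\|$ for $N\le n\le N'$. Using consecutive intervals, we get $\limsup e_n^2\le K\eta$. Let $\eta\to0$. ∎

**Corollary 3.4.** *Let $\lambda_n=\lambda>0$ and $t_n\in[0,1)$. Statement* (i) *of Theorem 3.3 holds*

(a) *for $\lambda<2/L$, if and only if $t_n\to0$ and $\sum t_n=\infty$;*

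(b) *for $\lambda=2/L$, if and only if $\sum t_n=\infty$ and $\sum_{k=0}^n(-1)^kt_k\prod_{i=k+1}^n(1-t_i)\to0$;*

(c) *for $\lambda>2/L$, for no sequence $\{t_n\}$.*

*Proof.* For (a) and (b), solve (3.5). In (c), convergence for $\frac L2(x-1)^2$ forces $t_n\to0$. The distance between two distinct orbits of that problem then tends to infinity. ∎

The next two examples mark the limits of Theorem 3.3.

**Example 3.5.** *The criterion does not extend to general nonexpansive mappings.* Let $t_n=1/(n+3)$ if $3\mid n$, and $t_n=0$ otherwise. For $\lambda=2/L$ we have $\sigma_{3k+3}=t_{3k}-(1-t_{3k})\sigma_{3k}$. So $|\sigma_{3k}-t_{3k}/(2-t_{3k})|$ contracts by the factors $1-t_{3k}$ up to summable errors, and (iii) holds.

If instead $T$ is the plane rotation by $2\pi/3$ about a point $x^*\ne0$, then $x_{n+1}=(1-t_n)Tx_n$ gives $x_{3k+3}=(1-t_{3k})x_{3k}+t_{3k}T^2(0)$. Hence $x_{3k}\to T^2(0)\ne x^*$.

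**Example 3.6.** *The bound $\lambda_n\le2/L$ cannot be relaxed to $\limsup\lambda_n\le2/L$.* Let $L=1$ and $t_n=1/(n+k_0)$ with $k_0$ large. For $k=k_0,k_0+1,\dots$, put $\xi=k^{-1/4}$ and let $l$ be least with $(1+\xi)^l\ge1/\xi$. Stage $k$ consists of one step of size $1$, then $l$ steps of size $2+\xi$, then one step of size $2+3\xi$. In this stage $t_n\le\xi^4$, so after its first step $\sigma_n=O(\xi^3(1+\xi)^l)=O(\xi^2)$. Thus (iii) holds.

Take $C=\mathbb R$ and the Huber function (cf. [10]) with $\varphi'(x)=\max\{-1,\min\{1,x-1\}\}$. Suppose that $|x-1|\in[1+\xi,2]$ at the start of a stage. With $t_n$ replaced by $0$, the three parts of the stage carry $|x-1|$ successively into $[\xi,1]$, $[1,1+\xi]$ and $[1+2\xi,1+3\xi]$. Each step is $\max\{1,\lambda_n-1\}$-Lipschitz, so restoring $t_n$ changes the result by $O(\xi^2)$. By induction, the orbit of $x_0=-1$ has $|x_n-1|>1$ at the end of every stage.

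## 4. A Rate of Convergence

The proof below uses the regularized energy gap, which also appears in [13]. The gain comes from comparing $x_{n+1}$ with a regularized solution that belongs to an earlier parameter.

**Theorem 4.1.** *Let (1.1) be admissible and $\lambda_n=\lambda\in(0,2/L)$. Assume (1.4) and (1.5), and let $r$ be given by (1.6). If $\beta=1$, assume $\mu>r$. Then $\|x_n-x^*\|=O(n^{-r})$.*

*Proof.* Write $z_n$ for $z_{t_n}$, the minimizer on $C$ of $\Psi_n=\lambda\varphi+\frac{\varepsilon_n}2\|\cdot\|^2$. Fix $\vartheta\in(0,1/2)$ and put $c=2-3\vartheta$, choosing $\vartheta$ so that $c\mu>2r$ if $\beta=1$. Let $N$ be large and $N\le n<N+M$. We shall use

$$e_{n+1}^2-e_n^2\le\|x_{n+1}-z_n\|^2-\|x_n-z_n\|^2+K\delta\|d_n\|,\qquad\|x_n-z_n\|^2\ge(1-\vartheta)e_n^2-K\delta^2.\tag{4.1}$$

(1°) Suppose $\omega\ge3\beta$. By (2.3) and (4.1),

$$e_{n+1}^2\le(1-ct_n)e_n^2-\tfrac{2-\lambda}4\|d_n\|^2+K(\delta\|d_n\|+\tau\delta^2)\le(1-ct_n)e_n^2+K\delta^2.$$

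Since $M\delta^2\asymp N^{-2r}$, Lemma 2.3 applies. From now on let $\omega<3\beta$.

(2°) Put $E_n=\Psi_n(x_n)-\Psi_n(z_n)$ and $E_n^+=\Psi_n(x_{n+1})-\Psi_n(z_n)$. Strong convexity and (2.2) with $z=x_n$ give, for some $c_0>0$,

$$\tfrac{\varepsilon_n}2\|x_{n+1}-z_n\|^2\le E_n^+\le E_n-c_0\|d_n\|^2.\tag{4.2}$$

In particular,

$$2(1-t_n)E_n^+\ge\vartheta E_n^++(1-\vartheta)^2t_ne_n^2-Kt_n(\delta^2+\|d_n\|^2).$$

Now (2.2) with $z=z_n$, together with (4.1), yields

$$e_{n+1}^2\le(1-ct_n)e_n^2-\vartheta E_n^++K(\|d_n\|^2+\delta\|d_n\|+\tau\delta^2).\tag{4.3}$$

(3°) The numbers $g_n=\frac12\|z_n\|^2$ are nondecreasing because $\varepsilon_n$ decreases. For every index $i$, the minimality of $z_n$ gives

$$0\le\Psi_i(x_{n+1})-\Psi_i(z_i)\le E_n^++(\varepsilon_n-\varepsilon_i)\big(g_i-\tfrac12\|x_{n+1}\|^2\big).\tag{4.4}$$

Let $b=\beta-\omega/3>0$ and $k=\lfloor N^b/2\rfloor$. Taking $i=n-k$ and using the convexity of $\varepsilon_\nu$, we get

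$$g_{n-k}-\tfrac12\|x_{n+1}\|^2\le\frac{E_n^+}{k(\varepsilon_n-\varepsilon_{n+1})}.$$

Substituting this into (4.4) with $i=n+1$ gives

$$E_{n+1}\le(1+1/k)E_n^++K\kappa\tau^2(g_{n+1}-g_{n-k}).\tag{4.5}$$

(4°) Put $\Lambda_n=hn^b$ and $W_n=e_n^2+\Lambda_nE_n$. Since $b\le\beta\le1$, each of $\Lambda_{n+1}-\Lambda_n$, $\Lambda_{n+1}/k$ and $t_n\Lambda_n$ is $O(h)$. Fix $h>0$ so small that

$$(1+1/k)\Lambda_{n+1}\le(1-ct_n)\Lambda_n+\vartheta.$$

Then $\Lambda_n\asymp k\to\infty$ and $k\tau\lesssim1$. Combining (4.2), (4.3) and (4.5), we obtain

$$\begin{aligned}W_{n+1}-(1-ct_n)W_n&\le-\tfrac{c_0}2\Lambda_n\|d_n\|^2+K(\delta\|d_n\|+\tau\delta^2)+Kk\kappa\tau^2(g_{n+1}-g_{n-k})\\&\le K\delta^2/k+Kk\kappa\tau^2(g_{n+1}-g_{n-k}).\end{aligned}$$

The sum of $g_{n+1}-g_{n-k}$ over the block is at most $(k+1)(g_{N+M}-g_{N-k})\lesssim k\delta$. As $k\tau\asymp N^{-\omega/3}$ and $\kappa\le\delta N^\omega$, the error terms add up to at most

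$$K\big(\delta^2/(k\tau)+(k\tau)^2\kappa\delta\big)\lesssim\delta^2N^{\omega/3}=N^{-2r}.$$

Lemma 2.3 completes the proof. ∎

## 5. Examples of Slow Convergence

We construct a convex function whose gradient contains a rotating force. The force switches off once a point has moved a distance $2\delta$ in its direction, which keeps the regularized solutions close to $x^*$. A trajectory that lags a quarter turn behind the force never reaches the cutoff and is driven around a much larger circle.

**Theorem 5.1.** *Let $\alpha>0$ and $\lambda_n=\lambda\in(0,2/L)$, and let $t_n$ and $r$ be given by (1.5) and (1.6). There is an admissible problem, with $C\subset\mathbb R^4$ and $\varphi$ linear, such that (1.4) holds and*

$$\limsup_{n\to\infty}n^r\|x_n-x^*\|>0\qquad\text{for every }x_0\in C.\tag{5.1}$$

*If $\alpha\le1$, there is also an admissible problem with $C=H=\mathbb R^3$ satisfying (1.4) and (5.1).*

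*Proof.* Write points of $\mathbb R^3$ as $x=(p,y)\in\mathbb R\times\mathbb C$, and let $u=(1,0)$. We regularize toward $u$ instead of the origin; a translation restores (1.2) and (1.3). Assume until (7°) that $\omega>0$.

(1°) *Scales.* Let $c\in(0,1)$ be a small constant, on which implied constants do not depend. To a large $N$ attach

$$m=cN^{\alpha\beta-r},\qquad R=m\delta=cN^{-r},\qquad\Omega=m\tau,\qquad B=m^2\delta,\qquad F=c\tau B.$$

By (1.6),

$$m\to\infty,\qquad m^6\delta\le\kappa\le1,\qquad m^2\tau\lesssim c^2.\tag{5.2}$$

The map $s(\nu)=\delta(2-(\nu-N)/M)$ identifies the block with $J=[\delta,2\delta]$. Define $a$ on $J$ by $a(s(\nu))=\varepsilon_\nu$. Then

$$a\asymp\tau\asymp s^{1/\alpha},\qquad a'\asymp\kappa\tau/\delta\ge\tau m^6\qquad\text{on }J.\tag{5.3}$$

Let $N$ run through a sufficiently sparse sequence of large integers, chosen after $c$. The intervals $J$ are then disjoint, and $a$ is increasing on their union. Extend $a$ to an increasing $C^1$ function on $(0,\infty)$ with $a(s)\asymp s^{1/\alpha}$, and put $a=0$ on $(-\infty,0]$.

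(2°) *A forced oscillation.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. On the block put

$$\chi=\chi_0\Big(\frac{\nu-N}M\Big),\quad v=\exp(i\Omega\nu),\quad\mathcal D=\frac d{d\nu}+2\varepsilon_\nu,\quad b=F\chi v,\quad Y=Fv\Big(\frac\chi{i\Omega}+\frac{\mathcal D\chi}{\Omega^2}\Big).$$

Direct calculation gives

$$\mathcal DY-b=Fv\,\mathcal D^2\chi/\Omega^2=O(\tau\delta),\qquad\langle Y,v\rangle=F\,\mathcal D\chi/\Omega^2=O(c\delta).\tag{5.4}$$

Thus $\langle Y,v\rangle<\delta$ for small $c$. Since $F/\Omega=cR$, we have $|Y|\ge cR$ where $\chi=1$, and $|d^jY/d\nu^j|\lesssim R\Omega^j$ for $j=0,1,2$. We also regard $\chi,v,b,Y$ as functions of $s\in J$. Each derivative in $s$ then costs a factor $O(m/\delta)$.

(3°) *The convex function.* Fix a smooth convex $h$ with $h(x)=-x$ for $x\le1$ and $h'(x)=0$ for $x\ge2$. Fix a smooth $\zeta:\mathbb C\to[0,1]$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. For $s\in J$ put

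$$\phi(s,y)=F\chi(s)\,\zeta(y/B)\,\delta\,h\big(\langle y,v(s)\rangle/\delta\big),\qquad a_1(s)=\langle Y(s),b'(s)\rangle,$$

and let both vanish when $s$ lies in no $J$. Define

$$\Phi(s,y)=\int_0^s(a+a_1)+\phi(s,y),\qquad\psi(p,y)=\Phi\big(p+\tfrac12|y|^2,\,y\big).$$

On $J$ we have $|a_1|\lesssim\tau m^4\delta=o(a)$ and $|a_1'|\lesssim\tau m^5=o(a')$.

For a direction $\xi=(\xi_0,\xi_1)$ in the variables $(s,y)$, put $[\xi]=m^3|\xi_0|+|\xi_1|$. Note that $m/\delta=m^3/B$. Hence, on $J\times\{|y|\le2B\}$, the $j$th derivatives of $\chi\zeta(y/B)$ and $\langle y,v\rangle/B$ in direction $\xi$ are $O(([\xi]/B)^j)$, for $j=0,1,2$. Using $|h(x)|\le|x|$, $|h'|\le1$ and $h''\ge0$, we obtain

$$|\partial_\xi\phi|\lesssim F[\xi],\qquad\partial_\xi^2\phi\ge-KF[\xi]^2/B=-Kc\tau[\xi]^2.\tag{5.5}$$

In particular, $|\phi_s|\lesssim\tau m^5\delta=o(a)$. So $a/2\le\Phi_s\le2a$ everywhere. Also $|\phi|\lesssim FB\le\tau\delta$ and $\nabla\phi\to0$ as $s\downarrow0$, so $\psi$ is $C^1$.

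Consider a line in the variables $(p,y)$, and let $\xi$ be the velocity of $(s,y)$ along it, where $s=p+\frac12|y|^2$. Where $s>0$, the second derivative of $\psi$ along the line is

$$(a+a_1)'\xi_0^2+\Phi_s|\xi_1|^2+\partial_\xi^2\phi.$$

By (5.3) and (5.5), this is nonnegative for small $c$. Where $s\le0$, we have $\psi=0$. Hence $\psi$ is convex and nonnegative. Its set of minimizers is $\{s\le0\}$, whose nearest point to $u$ is $0$.

(4°) *The regularized solutions.* We claim that

$$\nabla\psi(x)+\varepsilon(x-u)=0,\quad\varepsilon>0\qquad\Longrightarrow\qquad\|x\|\lesssim\varepsilon^\alpha.\tag{5.6}$$

The equation reads $\Phi_s=\varepsilon(1-p)$ and $(\Phi_s+\varepsilon)y=-\nabla_y\phi$. If $s\le0$, it would give $p=1$, which is impossible. If $s>0$ lies in no $J$, then $y=0$.

If $s\in J$, then (5.5) gives $|y|\lesssim cB$, so $|y|<B$. The second equation becomes

$$(\Phi_s+\varepsilon)y=-F\chi\,h'(\langle y,v\rangle/\delta)\,v.$$

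Thus $y=|y|v$, and $|y|\le2\delta$ because $h'$ vanishes on $[2,\infty)$.

In all cases $|y|\le\min\{2s,1\}$, so $0\le p\le s$. Then $a(s)\le2\varepsilon$, and (5.6) follows.

(5°) *An approximate trajectory.* On the block let $X(\nu)=(p(\nu),Y(\nu))$, where $p=s(\nu)-\frac12|Y|^2$. Near $(s,Y(s))$ we have $\phi=-\langle y,b(s)\rangle$, so $a_1$ cancels $\phi_s$ on this curve. Therefore

$$\nabla\psi(X)=(\varepsilon_\nu,\ \varepsilon_\nu Y-b),\qquad\psi(X)=O(\tau\delta).$$

Let dots denote derivatives in $\nu$. We have $|p|\lesssim\delta$ and $|\dot p|\lesssim\tau\delta+R^2\Omega$. From (5.2) and (5.4),

$$\dot X+\varepsilon_\nu(X-u)+\nabla\psi(X)=(\dot p+\varepsilon_\nu p,\ \mathcal DY-b)=o(\tau R),\qquad\|\ddot X\|\lesssim R\Omega^2\lesssim c^2\tau R.\tag{5.7}$$

(6°) *The two problems.* First take $C=\{(x,\rho):\rho\ge\psi(x)\}$ and $\lambda\varphi(x,\rho)=\rho$, and regularize toward $(u,0)$. Then $x^*=0$. The regularized solution is $(x,\psi(x))$, where

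$$(1+\varepsilon\psi(x))\nabla\psi(x)+\varepsilon(x-u)=0,\qquad\varepsilon=t/(1-t).$$

Since $0\le\psi(x)\lesssim\|x\|$ near $0$, (1.4) follows from (5.6).

Let $V_n$ be the $n$th iteration map and $Z=(X,\psi(X))$. Then

$$V_nZ(n-1)=P_C\big(t_n(u,0)+(1-t_n)(Z(n-1)-(0,1))\big),$$

$$Z(n)=P_C\big(Z(n)+(1-t_n)(\nabla\psi(X(n)),-1)\big).$$

The two arguments of $P_C$ differ by $O(\tau\delta)$ in the last coordinate. In the other coordinates they differ by

$$(1-t_n)\big(X(n)-X(n-1)+\varepsilon_n(X(n)-u)+\nabla\psi(X(n))\big).$$

By (5.7), $\|V_nZ(n-1)-Z(n)\|\le(Kc^2+o(1))\tau R$ for $N<n\le N+M$.

Now take $n=N+\lfloor M/2\rfloor$. The iteration maps are nonexpansive, $\|Z(N)\|=o(R)$ and $\|Z(n)\|\ge cR$. Hence every orbit satisfies

$$e_{n+1}+e_{N+1}\ge(c-Kc^2-o(1))R.$$

For small $c$ this proves (5.1).

If $\alpha\le1$, take instead $C=\mathbb R^3$ and $\lambda\varphi(x)=\min_{x'}\{\psi(x')+\frac\lambda2\|x-x'\|^2\}$. By the standard properties of the Moreau envelope [4], $\varphi$ is convex with $1$-Lipschitz gradient, has the same minimizers as $\psi$, and satisfies

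$$\lambda\nabla\varphi\big(x+\nabla\psi(x)/\lambda\big)=\nabla\psi(x).$$

Thus $z_t=x+\nabla\psi(x)/\lambda$, where $(1+\varepsilon/\lambda)\nabla\psi(x)+\varepsilon(x-u)=0$. By (5.6), $\|z_t\|\lesssim t^\alpha+t\lesssim t^\alpha$.

Put $G=\nabla\psi(X)$ and $Z=X+G/\lambda$. Then $\|G\|\lesssim\tau$, $\|\dot G\|\lesssim\tau^2+R\Omega^2$, $\|\dot X\|=o(R)$ and $\tau\lesssim\delta=o(R)$. So (5.7) shows that

$$Z(n+1)-V_nZ(n)=Z(n+1)-Z(n)+(1-t_n)\big(\varepsilon_n(Z(n)-u)+G(n)\big)$$

has norm at most $(Kc^2+o(1))\tau R$. Now (5.1) follows as before.

(7°) Finally let $\omega=0$, so that $r=\alpha\beta$. Form the same two problems with $\psi(p,y)=p_+^{1+1/\alpha}$, for which (5.6) is immediate. If $e_n=o(t_n^\alpha)$, then $\partial_p\psi=o(t_n)$ at the iterates. In either problem their first coordinates then satisfy $p_{n+1}-p_n=(1+o(1))t_n$. This contradicts $p_n\to0$, since $\sum t_n=\infty$. ∎

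**Remark.** The restriction $\alpha\le1$ in the unconstrained example is natural. If $C=H$, then $\varepsilon\|z_t\|\le\lambda L\|z_t-x^*\|$, so $\alpha>1$ forces $z_t=x^*=0$.

Theorem 5.1 concerns the power sequences (1.5) only. The usual continuation method keeps $t_n=2^{-j}$ for $k2^j$ steps, where $\exp(-k)<2^{-\alpha}$. Each stage contracts the distance to $z_{2^{-j}}$ by the factor $\exp(-k)$, so $e_n=O(n^{-\alpha})$. Since $r<\alpha$, every power sequence is polynomially slower than this in the worst case.
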